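# Second order conditions for temporally sparse infinite horizon control with $L^p$ norm constraints, $2\le p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract:** An infinite horizon tracking problem for a semilinear parabolic equation is considered, with finitely many time-dependent controls, an $L^1$ cost, and bounds on the $L^p$ norms of the controls. The known second order sufficient condition is restricted to $p=2$. Its direct extension is shown to be false for every finite $p>2$. What is missing is a scalar inequality of Hardy type on short time intervals. Suppose that the spatial profiles of the controls belong to $H^1$, or that the diffusion coefficients do not depend on time. Then, under the known condition, this inequality is necessary and sufficient for quadratic growth. Under the same regularity and strict complementarity, quadratic growth is characterized without a gap and without structural hypotheses on the switching functions.

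**Keywords:** semilinear parabolic equation, sparse optimal control, infinite horizon, norm constraints, no-gap second order conditions, Hardy inequality

## 1. Introduction

We are concerned with the control problem

$$(\mathrm P)\qquad \min_{u\in\mathcal U_{ad}}J(u):=F(u)+\alpha\sum_{i=1}^m\|u_i\|_{L^1(0,\infty)},\qquad F(u)=\frac12\int_Q(y_u-y_d)^2\,dx\,dt,$$

where $\alpha>0$, $2\le p<\infty$, $\mathcal U=L^1(0,\infty)^m\cap L^p(0,\infty)^m$, and

$$\mathcal U_{ad}=\{u\in\mathcal U:\|u_i\|_{L^p(0,\infty)}\le\gamma_i,\ 1\le i\le m\},\qquad 0<\gamma_i<\infty.$$

The state $y_u$ solves

$$\begin{cases}\partial_ty+Ay+f(x,t,y)=g+Bu&\text{in }Q=\Omega\times(0,\infty),\\ \partial_{n_A}y=0\ \text{ on }\partial\Omega\times(0,\infty),\quad y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}$$

Here $Ay=-\sum_{i,j}\partial_{x_j}[a_{ij}\partial_{x_i}y]+a_0y$ and $Bu=\sum_iu_i(t)\psi_i(x)$, with nonzero functions $\psi_i\in L^\infty(\Omega)$ having disjoint supports.

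This problem was introduced by Casas and Kunisch (2024). For finite $p$ they proved that the Hessian of the Lagrangian is nonnegative on the critical cone at a local minimizer. For $p=2$, their Theorem 4.5 shows that coercivity on an extended cone implies quadratic growth with respect to the state. They also treated $p=\infty$, but left sufficiency for $2<p<\infty$ open. In that range the Hessian contains the weight $|\bar u_i|^{p-2}$, which degenerates whenever a control switches on or off.

For sufficient conditions on extended cones we refer to Casas (2012) and Casas and Mateos (2020). Casas and Jork (2026) obtained such conditions on an infinite horizon for constraints that are pointwise in time. The abstract no-gap theory of Christof and Wachsmuth (2018) assumes a weakly lower semicontinuous Hessian and a non-degeneracy condition, and both can fail for (P). Aronna, Bonnans and Kröner (2019) applied the transformation of Goh (1966) to parabolic problems with finitely many arcs, with a larger cone for sufficiency than for necessity. We use this transformation too.

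Our results are the following.

- For every $p\in(2,\infty)$, the Hessian can be coercive on the whole control space at a stationary control that is not a local minimizer, even in $L^1\cap L^\infty$ (Theorem 5.1).
- Assume that all $\psi_i\in H^1(\Omega)$ or that the $a_{ij}$ do not depend on time. Under the extended cone condition, quadratic growth holds if and only if a scalar inequality $(\mathrm L_i)$ holds for each constraint with a positive multiplier (Theorem 4.2). For $p>2$ this is the case if the corresponding switching functions meet the levels $\pm\alpha$ with order less than $2(p-1)/(p-2)$, and this exponent is sharp. A variant without the additional regularity contains the known theorem for $p=2$.
- Under the same regularity and strict complementarity, quadratic growth is equivalent to the conditions $(\mathrm L_i)$ together with positivity of a second subderivative (Theorem 4.1). If all multipliers are positive and an integrability condition holds, which is automatic for $p=2$, the criterion is simply positivity of the Hessian on a critical cone (Theorem 4.7).

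If an active constraint has a zero multiplier, Theorem 4.2 still applies, but we do not obtain a full characterization.

Two classical phenomena are related to these results. Scheeffer (1886) observed that a positive second variation need not give a weak minimum when the Legendre coefficient vanishes at a point. Dmitruk (1987) showed that variations which are not uniformly small require stronger quadratic conditions in problems linear in the control.

Section 2 contains the estimates for the state equation, and Section 3 isolates the convex part of the problem. The second order conditions are proved in Section 4. The counterexample is constructed in Section 5.

## 2. Analysis of the state equation

We work under the hypotheses of Casas and Kunisch (2024), taking the lower bound on $a_0$ to be uniform in time.

**Assumption 2.1.** *$\Omega\subset\mathbb R^n$, $n\le3$, is a bounded connected Lipschitz domain, and $y_0\in L^\infty(\Omega)$. Each of $g$ and $y_d$ belongs to $L^2(Q)\cap L^r(0,\infty;L^s(\Omega))$ for some exponents with $\frac1r+\frac n{2s}<1$. The $a_{ij}\in L^\infty(Q)$ are uniformly elliptic, $a_0\in L^\infty(Q)$, and $a_0(x,t)\ge a_*(x)\ge0$ with $a_*\not\equiv0$.*

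*The function $f$ is measurable in $(x,t)$ and $C^2$ in $y$. It satisfies $f(x,t,0)=0$ and $f_y(x,t,0)\ge-\delta_fa_0(x,t)$ for some $\delta_f\in[0,1)$. Moreover, $fy\ge0$ and $f_y\ge0$ for $|y|>M_f$. For $y$ in bounded sets, $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$, uniformly in $(x,t)$.*

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L^2(Q)$ and $L^\infty(Q)$, and put $X=L^2(Q)\cap L^\infty(Q)$ and $Q_t=\Omega\times(0,t)$. As usual, $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$.

Fix $\bar u\in\mathcal U_{ad}$ with state $\bar y\in L^2(Q)$, and set $c_0=f_y(\cdot,\cdot,\bar y)$. The following facts are taken from Casas and Kunisch (2024, Sections 2 and 3) and Casas and Kunisch (2023, Theorems A.3 and A.4).

- Equation (1.1) is uniquely solvable for $u\in\mathcal U$, and $y_u\in W(0,\infty)\cap L^\infty(Q)$ whenever $y_u\in L^2(Q)$.
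- Let $\mathcal Sh$ solve $\partial_tz+Az+c_0z=h$ with zero initial and Neumann data. Then $\mathcal S$ and its $L^2(Q)$-adjoint $\mathcal S^*$ are bounded from $L^2(Q)$ to $W(0,\infty)$.
- The adjoint state $\bar\varphi=\mathcal S^*(\bar y-y_d)$ is bounded.

Consequently, the switching functions $\bar\phi_i(t)=\int_\Omega\bar\varphi(t)\psi_i\,dx$ are continuous and tend to zero as $t\to\infty$. We fix $T>0$ such that

$$|\bar\phi_i(t)|\le\alpha/2\qquad\text{for }t\ge T,\ 1\le i\le m.\tag{2.1}$$

Functions on $(0,T)$ are extended by zero. We put $z_v=\mathcal SBv$ and

$$q(z)=\int_Q\big(1-f_{yy}(x,t,\bar y)\bar\varphi\big)z^2\,dx\,dt,\qquad R_i(t)=\int_\Omega\big(1-f_{yy}(x,t,\bar y)\bar\varphi\big)\psi_i^2\,dx.$$

The next lemma is a variant of Lemmas 4.6 and 4.7 of Casas and Kunisch (2024).

**Lemma 2.2.** *Let $u_k\in\mathcal U_{ad}$, $d_k=y_{u_k}-\bar y$ and $z_k=z_{u_k-\bar u}$. Then $\|d_k\|_X\to0$ if and only if $\|z_k\|_2\to0$. In this case $\|d_k-z_k\|_2=o(\|z_k\|_2)$ and*

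$$F(u_k)-F(\bar u)=\sum_i\int_0^\infty\bar\phi_i(u_{k,i}-\bar u_i)\,dt+\tfrac12q(z_k)+o(\|z_k\|_2^2).\tag{2.2}$$

*Proof.* For $z=\mathcal Sh$ and $\epsilon\in(0,1]$ we claim that

$$\|z\|_\infty\le C\sup_{t\ge0}\int_t^{t+\epsilon}\|h(s)\|_{L^\infty(\Omega)}\,ds+C_\epsilon\|z\|_2.\tag{2.3}$$

Given $t>\epsilon$, choose $t_0\in(t-\epsilon,t-\epsilon/2)$ with $\|z(t_0)\|^2_{L^2(\Omega)}\le\frac2\epsilon\|z\|_2^2$. For $t\le\epsilon$ take $t_0=0$. On $(t_0,t)$ split $z$ into the contributions of $h$ and of $z(t_0)$. The first is bounded by the maximum principle. The second is bounded by the $L^2$–$L^\infty$ estimate $C(t-t_0)^{-n/4}$ for the evolution operator; see Daners (2000). This proves (2.3). In particular, $\mathcal S$ is bounded on $X$, and $\|z_k\|_\infty\le C\epsilon^{1-1/p}+C_\epsilon\|z_k\|_2$.

Set $\mathfrak n(d)=f(\cdot,\cdot,\bar y+d)-f(\cdot,\cdot,\bar y)-c_0d$. If $\|z_k\|_2\to0$, then $\|z_k\|_X\to0$. For large $k$, the map $d\mapsto z_k-\mathcal S\mathfrak n(d)$ is then a contraction of the ball of radius $2\|z_k\|_X$ in $X$. By uniqueness for (1.1), its fixed point is $d_k$.

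Conversely, if $\|d_k\|_X\to0$, then $d_k=z_k-\mathcal S\mathfrak n(d_k)$, so $\|d_k-z_k\|_2\le C\|d_k\|_\infty\|d_k\|_2$. Finally,

$$F(u_k)-F(\bar u)=\int_Q\bar\varphi\,[B(u_k-\bar u)-\mathfrak n(d_k)]\,dx\,dt+\tfrac12\|d_k\|_2^2,$$

and $\mathfrak n(d_k)=(\frac12f_{yy}(\cdot,\cdot,\bar y)+o(1))d_k^2$ uniformly in $Q$. This gives (2.2). ∎

**Lemma 2.3.** *The map $v\mapsto z_v$ extends to a bounded operator from $L^1(0,\infty)^m$ to $L^2(Q)$, which is compact on $L^1(0,T)^m$.*

*Proof.* We have $\int_Qz_vh=\sum_i\int_0^\infty\phi_{h,i}v_i$, where $\phi_{h,i}(t)=\int_\Omega(\mathcal S^*h)(t)\psi_i$. For $\|h\|_2\le1$ these functions are uniformly bounded. If $\psi_i$ is replaced by an $L^2$-approximation from $H^1(\Omega)$, they change by a uniformly small amount and become bounded in $H^1(0,T)$. Hence they are equicontinuous on $[0,T]$. The theorems of Arzelà–Ascoli and Schauder conclude the proof. ∎

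The following hypothesis is used only where it is explicitly stated.

**Assumption 2.4.** *Either $\psi_i\in H^1(\Omega)$ for all $i$, or the coefficients $a_{ij}$ do not depend on $t$.*

Let $H$ be the subspace of $L^2(0,T+1)$ of functions that are constant on $(T,T+1)$. The *primitive* of $v\in L^2(0,T)$ is $w(t)=\int_0^tv$, regarded as an element of $H$. The function $Bw$ is extended by zero to $Q$. Since the supports of the $\psi_i$ are disjoint, $q(Bw)=\sum_i\int R_iw_i^2\,dt$.

**Lemma 2.5.** *Under Assumption 2.4 there is a compact linear operator $K:H^m\to L^2(Q)$ such that every $v\in L^2(0,T)^m$ and its primitive $w$ satisfy*

$$z_v=Bw+Kw,\qquad \|w\|_{H^m}\le C\|z_v\|_2.\tag{2.4}$$

*Moreover, $\bar\phi_i\in H^1(0,T)$.*

*Proof.* Consider first one component, with profile $\psi$, and put $\xi=z_v-\psi w$ on $Q_{T+1}$. If $\psi\in H^1(\Omega)$, then

$$\partial_t\xi+(A+c_0)\xi=-w\,(A+c_0)\psi\in L^2(0,T+1;H^1(\Omega)^*),\qquad\xi(0)=0.$$

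Thus $w\mapsto\xi$ is bounded into $W(0,T+1)$, hence compact into $L^2(Q_{T+1})$, and $\|\xi(t)\|_{L^2(\Omega)}\le C_\psi\|w\|_{L^2(0,t)}$.

Now let the principal part $A_0$ of $A$ be independent of $t$. Solve $\partial_t\zeta+A_0\zeta=\psi w$ with $\zeta(0)=0$. Maximal $L^2$ regularity (de Simon, 1964) gives $\|\partial_t\zeta\|_{L^2(Q_t)}\le C\|\psi\|_{L^2(\Omega)}\|w\|_{L^2(0,t)}$ for $t\le T+1$. The function $z^0=\partial_t\zeta$ solves the same equation with right-hand side $\psi v$. Also, $z_v-z^0$ solves the linearized equation with right-hand side $-(a_0+c_0)z^0$. Therefore

$$\|\xi\|_{L^2(Q_t)}\le C\|\psi\|_{L^2(\Omega)}\|w\|_{L^2(0,t)},$$

and we may approximate $\psi$ by elements of $H^1(\Omega)$.

Summing over the components, we find in both cases that $w\mapsto z_v-Bw$ is compact into $L^2(Q_{T+1})$. In addition, for every $\epsilon>0$,

$$\|z_v-Bw\|^2_{L^2(Q_t)}\le\epsilon\|w\|^2_{L^2(0,t)}+C_\epsilon\int_0^t\|w\|^2_{L^2(0,s)}\,ds.$$

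As $|w(t)|\le C\|Bw(t)\|_{L^2(\Omega)}$, Gronwall's lemma yields the inequality in (2.4).

To treat large times, take a smooth $\chi(t)$ equal to $0$ on $[0,T]$ and to $1$ on $[T+1,\infty)$. Then $\chi z_v=\mathcal S(\chi'z_v)$. The map $w\mapsto\chi'z_v$ is compact, because $w$ is constant on $(T,T+1)$. Hence $K$ is compact.

Finally, $|\sum_i\int\bar\phi_iw_i'|=|\int_Q(\bar y-y_d)z_{w'}|\le C\|w\|_{H^m}$ for $w\in C_c^\infty(0,T)^m$, which proves the last assertion. ∎

## 3. First order optimality conditions and the convex part of (P)

Put $\omega_i=|\bar u_i|^{p-2}\bar u_i$. From now on $\bar u$ is *stationary*. This means that there are numbers $\nu_i\ge0$ and measurable $\bar\lambda_i$, with $|\bar\lambda_i|\le1$ and $\bar\lambda_i\bar u_i=|\bar u_i|$, such that

$$\bar\phi_i+\alpha\bar\lambda_i+\nu_i\omega_i=0,\qquad\nu_i\big(\gamma_i-\|\bar u_i\|_{L^p}\big)=0.\tag{3.1}$$

These are the first order conditions of Casas and Kunisch (2024, Theorem 3.3 and Proposition 4.1), whose multipliers are $\bar\mu_i=\gamma_i^p\nu_i$. Every local minimizer satisfies them. We set

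$$S_0=\{i:\|\bar u_i\|_{L^p}=\gamma_i\},\qquad S_0^+=\{i:\nu_i>0\}.$$

From (3.1) we get $\bar u=0$ on $(T,\infty)$ and $\nu_i\omega_i=\operatorname{Proj}_{[-\alpha,\alpha]}(\bar\phi_i)-\bar\phi_i$. Under Assumption 2.4 it follows, for $i\in S_0^+$, that $\omega_i\in H^1(0,T)$ and $\omega_i(T)=0$. Hence, if $w$ is the primitive of $v$,

$$\int_0^T\omega_iv\,dt=-\int_0^T\omega_i'w\,dt.\tag{3.2}$$

For scalar $v\in L^1(0,\infty)\cap L^p(0,\infty)$ we define

$$D_i(v)=\int_0^\infty\big(\bar\phi_iv+\alpha|\bar u_i+v|-\alpha|\bar u_i|\big)dt,\qquad N_i(v)=\tfrac1p\big(\|\bar u_i+v\|_{L^p}^p-\|\bar u_i\|_{L^p}^p\big),$$

$$P_i(v)=N_i(v)-\int_0^\infty\omega_iv\,dt,\qquad E_i(v)=D_i(v)+\nu_iN_i(v).$$

For vectors we put $D(v)=\sum_iD_i(v_i)$. The $i$-th constraint reads $N_i(v)\le\beta_i:=\frac1p(\gamma_i^p-\|\bar u_i\|^p_{L^p})$. Taylor's formula and (3.1) give

$$P_i(v)=(p-1)\int_0^\infty v^2\int_0^1(1-s)|\bar u_i+sv|^{p-2}\,ds\,dt\ \ge\ c\int_0^\infty\big(|\bar u_i|^{p-2}v^2+|v|^p\big)dt,\tag{3.3}$$

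$$E_i(v)=\alpha\int_0^\infty\big(|\bar u_i+v|-\bar\lambda_i(\bar u_i+v)\big)dt+\nu_iP_i(v).\tag{3.4}$$

The integrands of $E_i$ and $P_i$ are nonnegative, convex in $v$, and zero at $v=0$. Both functionals are therefore additive over disjoint supports, and

$$E_i(\theta v)\le\|\theta\|_{L^\infty}E_i(v),\qquad P_i(\theta v)\le\|\theta\|_{L^\infty}P_i(v)\qquad\text{if }0\le\theta(t)\le1.\tag{3.5}$$

Moreover, $D_i(v)\ge E_i(v)\ge0$ whenever $N_i(v)\le\beta_i$.

We introduce the weights

$$\sigma_i=\big||\bar\phi_i|-\alpha\big|^{\frac{p-2}{p-1}},$$

with the convention $\sigma_i=|\bar u_i|^{p-2}=1$ if $p=2$. Then

$$E_i(v)\ge c\int_0^\infty\sigma_iv^2\,dt\qquad\text{for }i\in S_0^+.\tag{3.6}$$

Indeed, where $\bar u_i\ne0$ we have $|\bar\phi_i|-\alpha=\nu_i|\bar u_i|^{p-1}$, and (3.3) applies. Where $\bar u_i=0$, put $s=\alpha-|\bar\phi_i|\ge0$. The integrand is then at least $s|v|+\frac{\nu_i}p|v|^p$. This dominates $c\,\sigma_iv^2$, as one sees by distinguishing $|v|^{p-1}\le s$ and $|v|^{p-1}>s$.

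The property under study is the quadratic growth condition: there exist $\kappa,\varepsilon>0$ such that

$$J(\bar u)+\frac\kappa2\|y_u-\bar y\|_2^2\le J(u)\quad\text{for all }u\in\mathcal U_{ad}\text{ with }\|y_u-\bar y\|_2+\|y_u-\bar y\|_\infty\le\varepsilon.\tag{QG}$$

We call $(\rho_k,v_k)$ a *violating sequence* if $0<\rho_k\to0$, $v_k\in L^p(0,T)^m$, $\bar u+\rho_kv_k\in\mathcal U_{ad}$, the norms $\|z_{v_k}\|_2$ have a finite positive limit, and

$$\limsup_{k\to\infty}\Big\{\frac2{\rho_k^2}D(\rho_kv_k)+q(z_{v_k})\Big\}\le0.\tag{3.7}$$

For such a sequence, $D_i(\rho_kv_{k,i})$ and $E_i(\rho_kv_{k,i})$ are $O(\rho_k^2)$. If $i\in S_0^+$, the same is true of $P_i$ and $N_i$. Consequently,

$$\int_0^T\omega_iv_{k,i}\,dt\le0\ \ (i\in S_0),\qquad\int_0^T\omega_iv_{k,i}\,dt\to0\ \ (i\in S_0^+).\tag{3.8}$$

**Lemma 3.1.** *(QG) fails if and only if there is a violating sequence.*

*Proof.* By Lemma 2.2, a violating sequence contradicts (QG). Conversely, if (QG) fails, there are $u_k\in\mathcal U_{ad}\setminus\{\bar u\}$ with $\|y_{u_k}-\bar y\|_X\to0$ and $J(u_k)-J(\bar u)<\frac1k\|y_{u_k}-\bar y\|_2^2$. Put $\rho_k=\|z_{u_k-\bar u}\|_2>0$ and $v_k=(u_k-\bar u)/\rho_k$. Lemma 2.2 gives $\rho_k\to0$ and (3.7).

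Setting $v_k$ to zero on $(T,\infty)$ preserves admissibility. By (2.1), it lowers $D(\rho_kv_k)$ by at least $\frac\alpha2\rho_k\sum_i\|v_{k,i}\|_{L^1(T,\infty)}$. Hence these norms are $O(\rho_k)$. By Lemma 2.3, the truncated sequence is violating. ∎

**Lemma 3.2.** *Let $0<\rho_k\to0$, $v_k\in L^p(0,T)$ and $E_i(\rho_kv_k)=O(\rho_k^2)$. Assume one of the following:*

*(a) $i\in S_0^+$ and $\int\omega_iv_k\to0$;*

*(b) $i\notin S_0$, $P_i(\rho_kv_k)\le\beta_i$, and the primitives of the $v_k$ are bounded in $H$.*

*Then there are numbers $\theta_k\to1$ and $\epsilon_k\to0$ such that $v_k^*=\theta_kv_k+\epsilon_k\bar u_i$ satisfies, for large $k$,*

$$N_i(\rho_kv_k^*)\le\beta_i,\qquad D_i(\rho_kv_k^*)\le E_i(\rho_kv_k)+o(\rho_k^2).$$

*Proof.* In case (a), $n_k:=N_i(\rho_kv_k)=o(\rho_k)$ by (3.4). Take

$$\theta_k=\gamma_i/\|\bar u_i+\rho_kv_k\|_{L^p}=1-\gamma_i^{-p}n_k+O(n_k^2),\qquad\epsilon_k=(\theta_k-1)/\rho_k.$$

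Then $\bar u_i+\rho_kv_k^*=\theta_k(\bar u_i+\rho_kv_k)$ has norm $\gamma_i$. The functional $u\mapsto\int(\bar\phi_iu+\alpha|u|)$ is positively homogeneous and equals $-\nu_i\gamma_i^p$ at $\bar u_i$. Hence

$$D_i(\rho_kv_k^*)=\theta_kD_i(\rho_kv_k)+(1-\theta_k)\nu_i\gamma_i^p=\theta_kE_i(\rho_kv_k)+O(n_k^2).$$

In case (b), $\rho_kv_k$ is bounded in $L^p$ and its primitive tends to zero. Thus $\rho_kv_k\rightharpoonup0$ in $L^p$, and $N_i(\rho_kv_k)\le\beta_i+o(1)$. Since $N_i$ is convex, $N_i(0)=0$ and $\beta_i>0$, we can take $\epsilon_k=0$ and suitable $\theta_k\le1$ tending to $1$. Here $D_i=E_i$, so (3.5) gives the second inequality. ∎

**Lemma 3.3.** *If $0<\rho_k\to0$, $v_k\in L^p(0,T)$ and $\xi_k:=|\bar u_i|^{(p-2)/2}v_k\rightharpoonup\xi$ in $L^2(0,T)$, then*

$$\liminf_{k\to\infty}2\rho_k^{-2}P_i(\rho_kv_k)\ge(p-1)\|\xi\|_{L^2}^2.$$

*Proof.* This is clear for $p=2$. For $p>2$ and $\epsilon\in(0,1)$, let $G_k=\{\rho_k|v_k|\le\epsilon|\bar u_i|\}$. Since $\rho_k\xi_k\to0$ in measure, the measure of $\{\bar u_i\ne0\}\setminus G_k$ tends to zero. Therefore $\chi_{G_k}\xi_k\rightharpoonup\xi$. By (3.3),

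$$2\rho_k^{-2}P_i(\rho_kv_k)\ge(p-1)(1-\epsilon)^{p-2}\|\chi_{G_k}\xi_k\|_{L^2}^2.$$

Let $k\to\infty$ and then $\epsilon\to0$. ∎

## 4. Second order optimality conditions for (P)

### 4.1. The general case

For $i\in S_0^+$ or $i\notin S_0$ we consider the following scalar condition.

**Condition $(\mathrm L_i)$.** *There exist $\delta,r>0$ such that*

$$2E_i(w')+\int_IR_iw^2\,dt\ge\delta\int_Iw^2\,dt\tag{4.1}$$

*for every interval $I\subset(0,T)$ with $|I|\le r$ and every $w\in W_0^{1,p}(I)$. If $i\notin S_0$, only functions with $P_i(w')\le\beta_i$ are tested.*

We also need the second subderivative of the convex part of the problem, in the sense of Rockafellar and Wets (1998, Chapter 13), taken with respect to the linearized state:

$$\mathcal K(z)=\inf\Big\{\liminf_{k\to\infty}\frac2{\rho_k^2}D(\rho_kv_k):\ 0<\rho_k\to0,\ \bar u+\rho_kv_k\in\mathcal U_{ad},\ z_{v_k}\to z\text{ in }L^2(Q)\Big\}.$$

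Here $\inf\emptyset=+\infty$.

**Theorem 4.1.** *Let $2\le p<\infty$, let Assumption 2.4 hold, and let $\bar u$ be stationary with $S_0=S_0^+$. Then (QG) holds if and only if $(\mathrm L_i)$ holds for every $i$ and*

$$q(z)+\mathcal K(z)>0\qquad\forall z\in L^2(Q)\setminus\{0\}.\tag{4.2}$$

The Hessian of the Lagrangian and the extended cone are

$$\mathcal H(v)=q(z_v)+(p-1)\sum_i\nu_i\int_0^\infty|\bar u_i|^{p-2}v_i^2\,dt,$$

$$C^\tau_{\bar u}=\Big\{v\in\mathcal U:J'(\bar u;v)\le\tau\|z_v\|_2,\ \int\omega_iv_i\le0\ (i\in S_0),\ \int\omega_iv_i\ge-\tau\|z_v\|_2\ (i\in S_0^+)\Big\}.$$

For $p=2$, the following is condition (4.7) of Casas and Kunisch (2024):

$$\exists\,\delta_0,\tau>0:\qquad\mathcal H(v)\ge\delta_0\|z_v\|_2^2\quad\forall v\in C^\tau_{\bar u}.\tag{4.3}$$

**Theorem 4.2.** *Let $2\le p<\infty$ and let the stationary control $\bar u$ satisfy (4.3).*

*i) If $1/\sigma_i\in L^1(0,T)$ for all $i\in S_0^+$, then (QG) holds.*

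*ii) Under Assumption 2.4, (QG) holds if and only if $(\mathrm L_i)$ holds for all $i\in S_0^+$.*

For $p=2$ the hypothesis in *i)* is always satisfied, and we recover Theorem 4.5 of that paper. The proofs of the two theorems rest on three lemmas.

**Lemma 4.3.** *Under Assumption 2.4, (QG) implies $(\mathrm L_i)$ for all $i\in S_0^+$ and all $i\notin S_0$.*

*Proof.* If $(\mathrm L_i)$ fails, there are intervals with $|I_k|\to0$ and test functions $w_k\in W^{1,p}_0(I_k)$ such that

$$2E_i(w_k')+\int R_iw_k^2<\tfrac1k\rho_k^2,\qquad\rho_k:=\|w_k\|_{L^2}>0.$$

For large $k$ we have $E_i(w_k')\le C\rho_k^2\le C|I_k|\,\|w_k'\|_{L^p}^2$. If $i\in S_0^+$, then (3.3) and (3.4) give $\|w_k'\|_{L^p}^{p-2}\le C|I_k|$, which is already impossible for $p=2$. If $i\notin S_0$, then $P_i(w_k')\le\beta_i$. In either case $\|w_k'\|_{L^p}$ is bounded, so $\rho_k\to0$.

Furthermore, $w_k/\rho_k\rightharpoonup0$ in $H$. By (3.2), Lemma 3.2 applies to $v_k=w_k'/\rho_k$. Take the resulting $v_k^*$ as the $i$-th component and zero as the others. By Lemma 2.5, the linearized state equals $\psi_iw_k/\rho_k+o(1)$ in $L^2(Q)$. Thus we have a violating sequence, contrary to Lemma 3.1. ∎

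The next lemma is the central step. It removes concentrations and oscillations from a weakly convergent sequence without increasing the second order terms in the limit.

**Lemma 4.4.** *Let $(\mathrm L_i)$ hold with constant $\delta$. Let $0<\rho_k\to0$, let $v_k\in L^p(0,T)$ have primitives $w_k\rightharpoonup w$ in $H$, and write $\mathcal E_k(v)=2\rho_k^{-2}E_i(\rho_kv)$. Assume that $\mathcal E_k(v_k)$ is bounded, and that $P_i(\rho_kv_k)\le\beta_i$ if $i\notin S_0$.*

*Then, along a subsequence, there are measurable $\theta_k:(0,T)\to[0,1]$ such that the primitives of $\tilde v_k=\theta_kv_k$ converge strongly to $w$ in $H$ and*

$$\liminf_{k\to\infty}\Big\{\mathcal E_k(v_k)-\mathcal E_k(\tilde v_k)+\int_0^{T+1}(R_i-\delta)(w_k-w)^2dt\Big\}\ge0.\tag{4.4}$$

*Proof.* Every test function below has a derivative of the form $\theta\rho_kv_k$ with $0\le\theta\le1$. By (3.5), the restriction on $P_i$ in $(\mathrm L_i)$ is therefore satisfied.

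*Step I. Concentrations.* We use the truncation of Fonseca, Müller and Pedregal (1998). Along a subsequence, $\ell(M)=\lim_k\int\min\{w_k^2,M^2\}$ exists for each $M\in\mathbb N$, and it increases to a finite limit $\ell$. Choose $M_k\to\infty$ so slowly that $a_k=\operatorname{Proj}_{[-M_k,M_k]}(w_k)$ satisfies $\int a_k^2\to\ell$. Then $\int(a_k^2-M^2)_+\to\ell-\ell(M)$, so $\{a_k^2\}$ is uniformly integrable.

Put $b_k=w_k-a_k$ and $O_k=\{|w_k|>M_k\}$. Then $|O_k|\to0$, $b_k\rightharpoonup0$ and $a_k\rightharpoonup w$. Since $w_k(0)=0$ and $w_k(T)$ is bounded, $O_k$ is an open subset of $(0,T)$ for large $k$. The function $b_k$ vanishes at the endpoints of each of its components. Applying (4.1) to $\rho_kb_k$ on each component and summing, we get

$$\mathcal E_k(v_k)-\mathcal E_k(a_k')+\int(R_i-\delta)b_k^2=\mathcal E_k(b_k')+\int(R_i-\delta)b_k^2\ge0.\tag{4.5}$$

By uniform integrability,

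$$\int|a_k-w||b_k|\le\|a_k-w\|_{L^2(O_k)}\|b_k\|_{L^2}\to0.\tag{4.6}$$

*Step II. Oscillations.* We prove that

$$\liminf_{k\to\infty}\int(R_i-\delta)(a_k-w)^2\ge0.\tag{4.7}$$

Pass to a subsequence such that $\int_I|v_k|$ has a limit in $[0,\infty]$ for every open interval $I\subset(0,T)$ with rational endpoints. Let $Z$ consist of those $t\in(0,T)$ for which this limit is infinite whenever $t\in I$.

Near any point of $(0,T)\setminus Z$, the $w_k$ are bounded in $BV$ and hence converge strongly. They also converge strongly on $(T,T+1)$. By uniform integrability, $a_k\to w$ in $L^2((0,T+1)\setminus Z)$. It thus suffices to show that $R_i\ge\delta$ a.e. in $Z$.

Let $t\in Z$ and $U=(t-\epsilon,t+\epsilon)\subset(0,T)$. The $L^2$ bound provides points $s_k\in(t-\epsilon,t-\epsilon/2)$ and $s_k'\in(t+\epsilon/2,t+\epsilon)$ at which $w_k$ is bounded. Then $\int_{s_k}^{s_k'}v_k$ is bounded, while $\int_{s_k}^{s_k'}|v_k|\to\infty$. Hence both $\int_Uv_k^+$ and $\int_Uv_k^-$ tend to infinity.

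Now take $t_1<t_2$ in $Z$ with $t_2-t_1<r$, and their $\epsilon$-neighborhoods $U_1,U_2$ for small $\epsilon$. Define

$$\hat v_k=\frac{\chi_{U_1}v_k^+}{\int_{U_1}v_k^+}-\frac{\chi_{U_2}v_k^-}{\int_{U_2}v_k^-}.$$

By (3.5), $\mathcal E_k(\hat v_k)\to0$. The primitive $\hat w_k$ takes values in $[0,1]$, equals $1$ between $U_1$ and $U_2$, and vanishes outside $(t_1-\epsilon,t_2+\epsilon)$. Apply (4.1) to $\rho_k\hat w_k$, then let $k\to\infty$ and $\epsilon\to0$. This yields $\int_{t_1}^{t_2}(R_i-\delta)\ge0$. Therefore $R_i\ge\delta$ at every Lebesgue point of $R_i$ that is a non-isolated point of $Z$, and (4.7) follows.

*Step III. Construction of $\tilde v_k$.* Divide $(0,T+1)$ into cells $I_1,\dots,I_N$ of equal length $h<1$. Let $m_{k,l}$ be the mean of $a_k$ on $I_l$, and choose $t_{k,l}\in I_l$ with $a_k(t_{k,l})=m_{k,l}$. Set $t_{k,0}=m_{k,0}=0$.

On $(t_{k,l-1},t_{k,l})$, keep $a_k'$ only where it has the sign of $m_{k,l}-m_{k,l-1}$. Multiply it by the constant in $[0,1]$ that makes its integral equal to this difference. The primitive $\tilde w_k^h$ of the resulting function interpolates $a_k$ at the nodes and is monotone between them. Hence, on $I_l$,

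$$|\tilde w^h_k-m_{k,l}|\le|m_{k,l}-m_{k,l-1}|+|m_{k,l+1}-m_{k,l}|,$$

where the last term is omitted for $l=N$.

Let $\Pi_h$ denote averaging over the cells, and put $w=0$ for $t<0$. The means of $a_k$ converge to those of $w$, so

$$\limsup_{k\to\infty}\|\tilde w_k^h-w\|_{L^2}\le\|\Pi_hw-w\|_{L^2}+2\|w-w(\cdot-h)\|_{L^2}.$$

The right-hand side tends to zero with $h$. For $h_k\to0$ slowly enough, $\tilde v_k=(\tilde w_k^{h_k})'$ has the required form and convergence. Moreover, $\mathcal E_k(\tilde v_k)\le\mathcal E_k(a_k')$ by (3.5). Together with (4.5)–(4.7), this gives (4.4). ∎

**Lemma 4.5.** *Let Assumption 2.4 hold. Let $\mathcal I$ be a set of indices, each belonging to $S_0^+$ or to the complement of $S_0$, for which $(\mathrm L_i)$ holds. If (QG) fails, there is a violating sequence whose components with $i\in\mathcal I$ have strongly convergent primitives in $H$.*

*Proof.* Take a violating sequence. By (2.4) we may assume that its primitives satisfy $w_k\rightharpoonup w$ in $H^m$.

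If $i\in\mathcal I\setminus S_0$, then $\rho_kv_{k,i}\rightharpoonup0$ in $L^p$, so $P_i(\rho_kv_{k,i})\le\beta_i+o(1)$. We multiply this component by suitable numbers in $(0,1]$ tending to $1$. The sequence remains violating, and now $P_i(\rho_kv_{k,i})\le\beta_i$.

Apply Lemma 4.4 to each $i\in\mathcal I$, with a common $\delta$. Lemma 3.2 applies to the resulting $\tilde v_{k,i}$, by (3.2) and (3.8) if $i\in S_0^+$ and by (3.5) otherwise. It produces components $v^*_{k,i}$ whose primitives converge strongly to $w_i$. For $i\notin\mathcal I$ set $v^*_{k,i}=v_{k,i}$. Then $\bar u+\rho_kv_k^*\in\mathcal U_{ad}$.

By Lemma 2.5,

$$z_{v_k}=z_{v_k^*}+\zeta_k+o(1),\qquad\zeta_k=\sum_{i\in\mathcal I}\psi_i(w_{k,i}-w_i)\rightharpoonup0.$$

Also, $z_{v_k^*}$ is the sum of $\sum_{i\notin\mathcal I}\psi_iw_{k,i}$ and a strongly convergent sequence. Since the supports of the $\psi_i$ are disjoint, the mixed term in $q$ tends to zero:

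$$q(z_{v_k})=q(z_{v_k^*})+\sum_{i\in\mathcal I}\int R_i(w_{k,i}-w_i)^2dt+o(1).$$

Combine this with (3.7), the inequality $D_i(\rho_kv_{k,i})\ge E_i(\rho_kv_{k,i})$, (4.4) and Lemma 3.2. We obtain

$$\limsup_{k\to\infty}\Big\{\frac2{\rho_k^2}D(\rho_kv_k^*)+q(z_{v_k^*})+\delta\sum_{i\in\mathcal I}\|w_{k,i}-w_i\|_H^2\Big\}\le0.$$

Along a subsequence, $\|z_{v_k^*}\|_2$ converges. If the limit were zero, the last inequality and $D(\rho_kv_k^*)\ge0$ would give $\zeta_k\to0$ and hence $z_{v_k}\to0$, which is false. Thus $(\rho_k,v_k^*)$ is violating. ∎

*Proof of Theorem 4.1.* Suppose that (QG) holds. Lemma 4.3 gives all the conditions $(\mathrm L_i)$. Applying Lemma 2.2 to the sequences in the definition of $\mathcal K$, we get $q(z)+\mathcal K(z)\ge\kappa\|z\|_2^2$.

Conversely, suppose that all $(\mathrm L_i)$ hold and (QG) fails. Lemma 4.5 with $\mathcal I=\{1,\dots,m\}$ and (2.4) yield a violating sequence with $z_{v_k}\to z\ne0$ strongly. Then (3.7) gives $q(z)+\mathcal K(z)\le0$, so (4.2) fails. ∎

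*Proof of Theorem 4.2.* Necessity in *ii)* is Lemma 4.3. For sufficiency, suppose that (QG) fails. In both cases there is a violating sequence for which $\mathcal S(\psi_iv_{k,i})$ converges strongly in $L^2(Q)$ for each $i\in S_0^+$. In case *ii)* this follows from Lemma 4.5. In case *i)* it follows from Lemma 2.3, because (3.6) gives

$$\|v_{k,i}\|_{L^1}^2\le\|1/\sigma_i\|_{L^1(0,T)}\int\sigma_iv_{k,i}^2\le C.$$

By (3.3) we may also assume that $|\bar u_i|^{(p-2)/2}v_{k,i}\rightharpoonup\xi_i$ in $L^2(0,T)$ for $i\in S_0^+$. For these indices, Mazur's lemma provides convex combinations $\hat v_{k,i}$ of $\{v_{l,i}\}_{l\ge k}$ for which this convergence is strong. For the other indices put $\hat v_{k,i}=v_{k,i}$. Then $\|z_{\hat v_k}-z_{v_k}\|_2\to0$, and (3.8) remains true for $\hat v_k$.

We have $J'(\bar u;v)=\sum_iD_i'(0;v_i)$. Each $D_i'(0;\cdot)$ is convex, and

$$D_i'(0;v_{l,i})\le D_i(\rho_lv_{l,i})/\rho_l\le C\rho_l.$$

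Therefore $\limsup_k J'(\bar u;\hat v_k)\le0$. Since $\|z_{\hat v_k}\|_2$ has a positive limit, $\hat v_k\in C^\tau_{\bar u}$ for large $k$. On the other hand, Lemma 3.3 and (3.4) give

$$\mathcal H(\hat v_k)=q(z_{v_k})+(p-1)\sum_{i\in S_0^+}\nu_i\|\xi_i\|_{L^2}^2+o(1)\le q(z_{v_k})+\frac2{\rho_k^2}D(\rho_kv_k)+o(1).$$

By (3.7), this contradicts (4.3). ∎

### 4.2. Explicit conditions

**Proposition 4.6.**

*i) Let $i\in S_0^+$. If $p=2$, then $(\mathrm L_i)$ holds. If $p>2$, it holds provided that each $t_0\in[0,T]$ with $|\bar\phi_i(t_0)|=\alpha$ has a neighborhood in $[0,T]$ on which either $\operatorname{ess\,inf}R_i>0$ or*

$$\big||\bar\phi_i(t)|-\alpha\big|\ge c|t-t_0|^s\quad\text{for some }c>0\text{ and }0<s<s_p:=\frac{2(p-1)}{p-2}.\tag{4.8}$$

*ii) Let $i\notin S_0$ and let $R_i$ be continuous on $[0,T]$. Then $(\mathrm L_i)$ holds if and only if $R_i>0$ on the essential support of $\bar u_i$.*

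*Proof.* By compactness, it is enough to verify (4.1) for short intervals near each $t_0\in[0,T]$. This is trivial where $\operatorname{ess\,inf}R_i>0$.

*i)* Near every other point, $\sigma_i(t)\ge c|t-t_0|^\vartheta$ for some $\vartheta\in[0,2)$. Let $t_1$ be the point of $\bar I$ closest to $t_0$. Hardy's inequality $\int_Iw^2\le4\int_I(t-t_1)^2w'^2$ and (3.6) give

$$E_i(w')\ge c\int_I|t-t_1|^\vartheta w'^2\ge\frac c4|I|^{\vartheta-2}\int_Iw^2.$$

Since $R_i$ is bounded, (4.1) follows for small $|I|$.

*ii)* If $t_0$ is outside the support, we may assume that $\bar u_i=0$ and $|\bar\phi_i-\bar\phi_i(t_0)|\le\alpha/2$ on $I$. Then

$$E_i(w')=\int_I\big(\alpha|w'|+(\bar\phi_i-\bar\phi_i(t_0))w'\big)dt\ge\alpha\|w\|_{L^\infty}.$$

The restriction $P_i(w')\le\beta_i$ bounds $\|w\|_{L^\infty}$, so $E_i(w')\ge c|I|^{-1}\int_Iw^2$. This proves sufficiency.

If $t_0$ is in the support, there are arbitrarily short intervals $I$ with $t_0\in\bar I$ and nonzero $w\in W_0^{1,p}(I)$ with $|w'|\le|\bar u_i|$. For these, $E_i(w')=0$ by (3.4), and $P_i(w')\le C\int_I|\bar u_i|^p\le\beta_i$. Hence (4.1) gives $R_i(t_0)\ge\delta$. ∎

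Part *ii)* is the strengthened generalized Legendre condition. For $p>2$, part *i)* covers all transversal crossings and all nondegenerate quadratic tangencies, because $s_p>2$.

We next give a characterization that involves neither $\mathcal K$ nor Assumption 2.4. Suppose that $1/\sigma_i\in L^1(0,T)$ for all $i$. This is automatic for $p=2$. For $p>2$ it holds if the inequality in (4.8) is satisfied at every contact point with $s<(p-1)/(p-2)$. The Hilbert space $V=\prod_iL^2((0,T),\sigma_i\,dt)$ is then embedded in $L^1(0,T)^m$. Put

$$\widehat C_{\bar u}=\Big\{v\in V:\int_0^T\omega_iv_i\,dt=0\text{ and }|v_i|=\bar\lambda_iv_i\text{ a.e. on }\{\bar u_i=0\},\ 1\le i\le m\Big\}.$$

**Theorem 4.7.** *Let $2\le p<\infty$ and let $\bar u$ be stationary, with $\nu_i>0$ and $1/\sigma_i\in L^1(0,T)$ for all $i$. The following statements are equivalent.*

*i) (QG) holds.*

*ii) There are $\kappa,\varepsilon>0$ such that every $u\in\mathcal U_{ad}$ with $\|y_u-\bar y\|_X\le\varepsilon$ satisfies*

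$$J(u)\ge J(\bar u)+\frac\kappa2\sum_i\Big(\|u_i-\bar u_i\|^2_{L^1(0,T)}+\|u_i-\bar u_i\|^p_{L^p(0,\infty)}\Big).$$

*iii) $\mathcal H(v)>0$ for all $v\in\widehat C_{\bar u}\setminus\{0\}$.*

For $p=2$, $\widehat C_{\bar u}$ is exactly the cone in the necessary condition of Casas and Kunisch (2024, Theorem 4.4). In that case the argument below is the usual one for problems with a Tikhonov term; compare Casas and Tröltzsch (2012).

*Proof.* *i) ⇒ ii).* For small $\varepsilon$, Lemma 2.2 and (QG) give

$$D(u-\bar u)\le J(u)-J(\bar u)+C\|y_u-\bar y\|_2^2\le C'\big(J(u)-J(\bar u)\big).$$

Now use $D\ge\sum_iE_i$, (3.3), (3.4), (3.6) and the embedding of $V$.

*ii) ⇒ iii).* Given $v\in\widehat C_{\bar u}$, set $v_i$ to zero where $|v_i|>l$ or $0<|\bar u_i|<1/l$. Then subtract the multiple of $\bar u_i$ that restores $\int\omega_iv_i=0$. The resulting $v^l\in\widehat C_{\bar u}$ are bounded functions and converge to $v$ in $V$.

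For fixed $l$ and small $\rho>0$, the first term of (3.4) vanishes at $\rho v_i^l$. By (3.3),

$$2\rho^{-2}E_i(\rho v_i^l)\to(p-1)\nu_i\int|\bar u_i|^{p-2}(v_i^l)^2\qquad\text{as }\rho\to0.$$

Lemmas 3.2 and 2.2, together with *ii)*, yield $\mathcal H(v^l)\ge\kappa\sum_i\|v_i^l\|_{L^1}^2$. Since $|\bar u_i|^{p-2}\le C\sigma_i$, the form $\mathcal H$ is continuous on $V$, and we may let $l\to\infty$.

*iii) ⇒ i).* A violating sequence is bounded in $V$ by (3.6), so we may assume $v_k\rightharpoonup v$ in $V$. By Lemma 2.3, $z_{v_k}\to z_v\ne0$ strongly. From (3.4),

$$0\le\int_{\{\bar u_i=0\}}(|v_{k,i}|-\bar\lambda_iv_{k,i})\,dt\le C\rho_k.$$

Weak lower semicontinuity and (3.8) show that $v\in\widehat C_{\bar u}\setminus\{0\}$. Lemma 3.3 and (3.7) give $\mathcal H(v)\le0$, contrary to *iii)*. Hence no violating sequence exists, and Lemma 3.1 gives (QG). ∎

## 5. Failure of the Hessian criterion for $p>2$

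We now show that $(\mathrm L_i)$ cannot be omitted from Theorem 4.2 and that the exponent $s_p$ in (4.8) is sharp. The construction rests on one observation. Switching off a positive control of size $U$ contributes $\frac{p-1}pU^p$ to the integrand of $P_i$, whereas the Hessian predicts $\frac{p-1}2U^p$.

**Theorem 5.1.** *For every $p\in(2,\infty)$ and $\alpha>0$, there are data satisfying Assumptions 2.1 and 2.4, with $m=1$, and a stationary control $\bar u$ with $\nu_1=1$, such that:*

*i) $\mathcal H(v)\ge\delta_0\|z_v\|_2^2$ for all $v\in\mathcal U$ and some $\delta_0>0$;*

*ii) $\big||\bar\phi_1(t)|-\alpha\big|\ge c\operatorname{dist}(t,\{0,2\})^{s_p}$ on $[0,T]$ for some $c>0$;*

*iii) there are $u_k\in\mathcal U_{ad}$ with $u_k\to\bar u$ in $L^1(0,\infty)\cap L^\infty(0,\infty)$ and $J(u_k)<J(\bar u)$.*

*Proof.* *Step I. A weighted Hardy inequality.* Let $L$ be large, $\eta=L^{-3}$, and $t_k=\eta^k$ for $k\in\mathbb Z$. Define

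$$I_k=[t_k,(1+\eta)t_k]\subset I_k^*=[(1-\eta^2)t_k,(1+\eta+\eta^2)t_k].$$

Choose $a\in C^\infty(0,\infty)$ with $a(\eta t)=\eta^2a(t)$ such that

$$a=\eta t_k^2\ \text{ on }I_k,\qquad\eta t_k^2\le a(t)\le Lt^2\ \text{ on }I_k^*,\qquad a(t)=Lt^2\ \text{ outside }\textstyle\bigcup_kI_k^*.$$

We claim that every $\zeta\in H^1(0,\frac12)$ with $\zeta(\frac12)=0$ satisfies

$$\int_0^{1/2}\zeta^2\le C_L\int_0^{1/2}a\zeta'^2,\qquad C_L=(1+2\eta)^2\frac{1+\sqrt\eta}{1-\sqrt\eta}+\frac4L.\tag{5.1}$$

Write $\zeta=\zeta_1+\zeta_2$, where both terms vanish at $\frac12$, and $\zeta_1'$ equals $\zeta'$ on $\bigcup_{k\ge1}I_k^*$ and zero elsewhere. Put $e_k^2=\int_{I_k^*}a\zeta'^2$. Since $|I_k^*|=\eta(1+2\eta)t_k$,

$$|\zeta_1|\le\sum_{k\ge1}e_k\Big(\frac{1+2\eta}{t_k}\Big)^{1/2}\chi_{(0,(1+2\eta)t_k)}.$$

Consequently,

$$\int\zeta_1^2\le(1+2\eta)^2\sum_{k,l}e_ke_l\,\eta^{|k-l|/2}\le(1+2\eta)^2\frac{1+\sqrt\eta}{1-\sqrt\eta}\sum_ke_k^2.$$

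Hardy's inequality gives $\int\zeta_2^2\le4\int t^2\zeta_2'^2=\frac4L\int a\zeta_2'^2$. The triangle and Cauchy–Schwarz inequalities now yield (5.1).

Define

$$\Lambda_0=(p-1)\frac{2/p+2^p/L}{1-2L^{-2}},\qquad\Lambda_1=\frac{p-1}{C_L}.$$

As $L\to\infty$, these tend to $2(p-1)/p$ and $p-1$, respectively. Since $p>2$, we can fix $L$ and numbers $R_0,\Lambda_2$ with $\Lambda_0<R_0<\Lambda_2<\Lambda_1$.

*Step II. The data.* The function $a^{(p-1)/(p-2)}$ is $t^{s_p}$ times a smooth positive periodic function of $\log t$. As $s_p>2$, it is $C^2$ up to $t=0$. Choose $\bar\varphi\in C^2[0,\infty)$ such that

- $\bar\varphi=-\alpha-a^{(p-1)/(p-2)}$ on $(0,\frac12]$;
- $\bar\varphi<-\alpha$ on $(0,2)$ and $\bar\varphi'(2)>0$;
- $|\bar\varphi|<\alpha$ on $(2,\infty)$ and $\bar\varphi=0$ on $[3,\infty)$.

Put $\bar u=(-\bar\varphi-\alpha)_+^{1/(p-1)}$, so that $\bar u^{p-2}=a$ on $(0,\frac12]$. Let $R$ be a smooth function with $R=1$ on $[1,\infty)$, to be fixed below. Set $b=(1-R)/\bar\varphi$ on $[0,1]$ and $b=0$ afterwards. We take

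$$\Omega=(0,1),\quad A=-\partial_x^2+1,\quad\psi_1=1,\quad f(t,y)=y^3+\tfrac12b(t)y^2,$$

$$y_0=0,\quad g=-\bar u,\quad y_d=\bar\varphi'-\bar\varphi,\quad\gamma_1=\|\bar u\|_{L^p},\quad T=3.$$

Assumptions 2.1 and 2.4 hold. The state is $\bar y=0$, the adjoint state is $\bar\varphi=\bar\phi_1$, and (3.1) holds with $\nu_1=1$. Moreover, $R_1=R$, and *ii)* follows from the construction. The linearized state $z=z_v$ is independent of $x$ and solves $z'+z=v$, $z(0)=0$, whatever the choice of $R$.

*Step III. Coercivity.* Let $0<t_*<\frac14$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,t_*]$ and to $0$ on $[2t_*,\infty)$. Since $(\chi z)'=\chi v+(\chi'-\chi)z$, inequality (5.1) gives, for $\epsilon>0$,

$$\Lambda_1\int_0^{t_*}z^2\le(1+\epsilon)(p-1)\int_0^{1/2}av^2+\Big(1+\frac1\epsilon\Big)(p-1)\int_0^{2t_*}a(\chi'-\chi)^2z^2.$$

On $(0,t_*)$ we have $a(\chi'-\chi)^2\le Lt_*^2$. Choosing first $\epsilon$ and then $t_*$ small, we find $C_*\ge0$ such that

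$$(p-1)\int_0^\infty\bar u^{p-2}v^2\ge\Lambda_2\int_0^{t_*}z^2-C_*\int_{t_*}^{2t_*}z^2\qquad\forall v\in\mathcal U.$$

Now fix $R$ so that $R=-R_0$ near $0$, $R\ge-R_0$ on $[0,t_*]$, $R\ge C_*+1$ on $[t_*,2t_*]$, and $R\ge1$ on $[t_*,\infty)$. Then *i)* holds with $\delta_0=\min\{1,\Lambda_2-R_0\}$.

*Step IV. Controls with smaller cost.* For $k\ge1$ put

$$U_k=(\eta t_k^2)^{1/(p-2)},\qquad\Delta_k=\eta t_kU_k,\qquad G_k=[L^{-2}t_k,2L^{-2}t_k].$$

Let $w_k(0)=0$, with $w_k'=U_k/L$ on $G_k$, $w_k'=-U_k$ on $I_k$, and $w_k'=0$ elsewhere. Then $w_k$ rises to $\Delta_k$ on $G_k$ and returns to zero on $I_k$. Hence

$$\rho_k^2:=\int w_k^2\ge(1-2L^{-2})t_k\Delta_k^2.$$

On $I_k$ we have $w_k'=-\bar u$. This interval contributes

$$\frac{2(p-1)}p\,\eta t_kU_k^p=\frac{2(p-1)}p\,t_k\Delta_k^2$$

to $2P_1(w_k')$. The interval $G_k$ meets no $I_l^*$, so $\eta t_k^2\le a\le4\eta t_k^2$ and $0\le w_k'\le\bar u$ there. By (3.3), its contribution is at most

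$$(p-1)2^{p-2}\cdot4\eta t_k^2\cdot\frac{U_k^2}{L^2}\cdot\frac{t_k}{L^2}=(p-1)\frac{2^p}L\,t_k\Delta_k^2.$$

Since $\bar u+w_k'\ge0$, (3.4) gives $2E_1(w_k')=2P_1(w_k')\le\Lambda_0\rho_k^2$.

We have $\rho_k\to0$ and $w_k/\rho_k\rightharpoonup0$ in $H$. By (3.2), Lemma 3.2(a) applies to $v_k=w_k'/\rho_k$ and gives $u_k=\bar u+\rho_kv_k^*\in\mathcal U_{ad}$. The differences $u_k-\bar u=\theta_kw_k'+\rho_k\epsilon_k\bar u$ are supported in $[0,2]$ and tend to zero uniformly.

By Lemma 2.5, $z_{v_k^*}=w_k/\rho_k+o(1)$ in $L^2(Q)$. For large $k$ we have $R=-R_0$ on the support of $w_k$, so $q(z_{v_k^*})\to-R_0$. Lemma 2.2 finally gives

$$J(u_k)-J(\bar u)\le\tfrac12\big(\Lambda_0-R_0+o(1)\big)\rho_k^2<0$$

for large $k$. This proves *iii)*. ∎
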